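# A lower bound for tuned approximations of a portfolio chance constraint with i.i.d. returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

For normal returns, a portfolio chance constraint at level $\alpha$ is equivalent to a Conditional Value-at-Risk (CVaR) constraint at a tuned level $\delta$. We show that for i.i.d. returns with finite variance this equivalence extends to no other distribution, even at a single level $\alpha\in(0,1/2)$. If the returns are not normal and there are sufficiently many assets, every choice of $\delta$ misstates the Value-at-Risk of some long-only portfolio by a fixed fraction of its standard deviation. The fraction depends on the distribution and on $\alpha$. The same holds for every approximation based on the mean and variance, including Fenton's. For CVaR, finite variance cannot be replaced by a moment of lower order. Independence is also essential: for any $\alpha_0<1/2$ we construct dependent returns for which the normal tuning is exact at all levels $\alpha\le\alpha_0$, although no two long-only portfolios have the same tail shape.

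**Key words:** Chance Constraints, Portfolio Selection, Conditional Value-at-Risk, Characterization of the Normal Distribution

## 1 Introduction

We consider the portfolio problem

$$\operatorname*{Max}_{x\in X}\ \mathbb E[r^Tx]\quad\text{s.t.}\quad \mathsf{Prob}\{r^Tx\ge v\}\ge1-\alpha,\tag{1.1}$$

where $X:=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$, $r$ is a vector of random returns and $\alpha\in(0,1/2)$. In terms of the loss $L_x:=-r^Tx$, the constraint reads $\mathsf{VaR}_\alpha(L_x)\le-v$. A standard convex approximation replaces $\mathsf{VaR}_\alpha$ by $\mathsf{CVaR}_\alpha$ (Rockafellar and Uryasev [13], Nemirovski and Shapiro [10]). Pagnoncelli, Ahmed and Shapiro [11] allow the CVaR level $\delta$ to be tuned. They observe that for normal returns the approximation is exact when

$$z_\alpha=\varphi(z_\delta)/\delta.\tag{1.2}$$

For lognormal returns they experiment with this approximation and with that of Fenton [7], which uses only the mean and variance of $L_x$. We ask whether such approximations can be exact for other distributions.

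A suitable $\delta$ exists when all portfolio losses belong to one symmetric, continuous location-scale family with finite mean, as in elliptical models (cf. Embrechts, McNeil and Straumann [6]). Li and Wang [9] study the ratio $\delta/\alpha$ under the name PELVE. Assa, Lin and Wang [1] show that its value at one level does not determine the law of a single loss up to location and scale, and that neither does a constant PELVE curve. Chen and Jiang [4] obtain exactness for finite distributions, under further conditions, by tuning one parameter per scenario, which leads to an NP-hard problem. The classical characterizations of Pólya [12], Linnik (see [8]) and Chamberlain [3] start from identities between entire distributions. We are not aware of an earlier converse that uses only one level $\alpha$.

In this paper we prove such a converse for i.i.d. returns with finite variance. It covers every functional of the form

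$$\mathcal R(L):=\mathbb E L+\kappa\,\mathsf{sd}(L)+\sum_{k=1}^mc_k\big[\mathsf{CVaR}_{\delta_k}(L)-\mathbb EL\big],\tag{1.3}$$

where $\kappa\in\mathbb R$, $m\ge0$, the $c_k$ are nonzero reals and the $\delta_k\in(0,1)$ are distinct. If $\mathcal R$ agrees with $\mathsf{VaR}_\alpha$ on all long-only portfolios of all sizes, then the returns are normal.

The leading Cornish–Fisher correction [5] cannot prove this, since it vanishes at exceptional levels and requires higher moments. We show instead that exactness forces all terms of a certain perturbation series to vanish, and that its terms of high order cannot all do so.

Section 2 proves the characterization. Section 3 derives the lower bounds for portfolios (Proposition 4) and treats tuning for a single objective. Section 4 gives the example with dependent returns, and Section 5 concludes.

We use the following notation. The variable $Z$ is standard normal, with density $\varphi$ and tail function $\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. We write $\mathsf{sd}$ for the standard deviation, and

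$$\mathsf{VaR}_\alpha(L):=\inf\{t:\mathsf{Prob}(L>t)\le\alpha\},\qquad \mathsf{CVaR}_\delta(L):=\inf_t\{t+\delta^{-1}\mathbb E[L-t]_+\}.$$

For $\delta<1$ the last infimum is attained at $\mathsf{VaR}_\delta(L)$. The symbol $[\varepsilon^j]$ extracts the coefficient of $\varepsilon^j$ in a power series. Constants $C$ may change from line to line.

## 2 Theoretical background

Fix $\alpha\in(0,1/2)$ and a functional (1.3). Let $Y,Y_1,Y_2,\dots$ be i.i.d. with mean zero and variance one, independent of $Z$. We show that the following condition forces $Y$ to be normal.

**(A)** $\mathsf{VaR}_\alpha(L)=\mathcal R(L)$ for all $L=t_1Y_1+\dots+t_jY_j+sZ$ with $j\ge0$, $t_i>0$ and $s>0$.

### 2.1 Perturbations of the normal law

Put $\delta_0:=\alpha$, $z_k:=z_{\delta_k}$ for $k=0,\dots,m$, and $D:=1+\max_k|z_k|$. Let $\mathcal H$ be the space of bounded holomorphic functions on $\{|t|<D\}$, with the sup norm. The function $G_0(t):=\mathbb E[Z-t]_+$ is entire, with $G_0'=-\bar\Phi$ and $G_0''=\varphi$.

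For small $g\in\mathcal H$ write $G:=G_0+g$. By the implicit function theorem, the equation $G'(q)=-\delta_k$ has a unique solution $q_k=q_k(g)$ near $z_k$. Define

$$\Lambda(g):=\kappa+\sum_{k=1}^mc_k\big(q_k+G(q_k)/\delta_k\big)-q_0.$$

On a small ball of $\mathcal H$, the maps $q_k$, $1/G''(q_0)$ and $\Lambda$ are holomorphic, bounded and Lipschitz. They are real if $g$ is real on the real axis. Differentiation gives

$$d\Lambda=\sum_{k=1}^m\frac{c_k}{\delta_k}\,dg(q_k)+\frac{dg'(q_0)}{G''(q_0)}.\tag{2.1}$$

For a function $u$ on $\mathbb R$ let

$$\mathcal Gu(t):=-\frac1{2\pi}\int_{\mathbb R}e^{-i\xi t-\xi^2/2}\,u(\xi)\,\xi^{-2}\,d\xi .$$

Suppose $L$ is as in (A) and has characteristic function $e^{-\xi^2/2}(1+u(\xi))$. Then $\mathbb E[L-t]_+=G_0(t)+\mathcal Gu(t)$, because both sides have the same second derivative and vanish at $+\infty$. Hence (A) implies

$$\Lambda(\mathcal Gu)=0\quad\text{if $\mathcal Gu$ is small and either $\mathsf{sd}(L)=1$ or $\kappa=0$.}\tag{2.2}$$

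Let $\|u\|_j:=\sup_{\xi\ne0}|u(\xi)|\,|\xi|^{-3/2}e^{-\xi^2/(4j)}$. For $1\le l\le j$ we have $\|\mathcal G(u_1\cdots u_l)\|\le C\prod_i\|u_i\|_j$. Therefore

$$B_j(u_1,\dots,u_j):=\frac{\partial^j}{\partial s_1\cdots\partial s_j}\Lambda\Big(\mathcal G\Big[\prod_{i=1}^j(1+s_iu_i)-1\Big]\Big)\Big|_{s=0}$$

is a multilinear form, bounded in the norm $\|\cdot\|_j$. We call $\psi$ a *null direction* if $\|\psi\|_j<\infty$ and $B_j(\psi,\dots,\psi)=0$ for every $j\ge1$.

We need two types of functions. Both satisfy $\psi(-\xi)=\overline{\psi(\xi)}$, and for $\xi>0$ they are given by

* **(I)** $\psi(\xi)=a\xi^\rho$, with $a\in\mathbb C\setminus\{0\}$ and $\rho>2$;
* **(II)** $\psi(\xi)=\xi^2(\ln\xi+a)$, with $a\in\mathbb C$.

The weighted averaging in the next proof is in the spirit of the Pólya peaks of Tauberian theory (see [2]).

**Proposition 1** *Suppose that (A) holds and $Y$ is not normal. Then there is a null direction of type (I) or (II).*

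**Proof.** Let $\rho_1:=\sup\{p:\mathbb E|Y|^p<\infty\}\ge2$. Let $\rho$ be the least positive integer $l<\rho_1$ with $\mathbb EY^l\ne\mathbb EZ^l$, and let $\rho:=\rho_1$ if there is none. The normal law is determined by its moments, so $2\le\rho<\infty$.

*Step 1: a multilinear estimate.* If $\rho$ is an integer, put

$$A(t):=\frac1{\rho!}\,\mathbb E\big[(tY)^\rho\mathbb 1_{\{|tY|\le1\}}-(tZ)^\rho\mathbb 1_{\{|tZ|\le1\}}\big],$$

and otherwise put $A(t):=0$. Let $\sigma(t):=A(t)$ if $\rho=2$ and $\kappa=0$, and $\sigma(t):=0$ in all other cases. Thus $|\sigma(t)|\le t^2/2$. With $\gamma(\xi):=\mathbb Ee^{i\xi Y}$, define

$$u_t(\xi):=\gamma(t\xi)\,e^{(t^2/2+\sigma(t))\xi^2}-1,\qquad \ell_t(\xi):=\gamma(t\xi)-e^{-t^2\xi^2/2}+\sigma(t)\xi^2 .$$

Fix $j$ and $p\in[3/2,\rho)$. The integer moments of $Y$ and $Z$ of order less than $\rho$ agree, so $|\gamma(\xi)-e^{-\xi^2/2}|\le C|\xi|^p$. Also $|A(t)|\le Ct^p$. It follows that $\|\ell_t\|_j\le Ct^p$ for all $t>0$, and $\|u_t-\ell_t\|_j\le Ct^{p+2}$ for small $t$.

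For small $t_1,\dots,t_j$ consider

$$H(s):=\Lambda\Big(\mathcal G\Big[\prod_i(1+s_iu_{t_i})-1\Big]\Big).$$

This function is holomorphic and uniformly bounded on a polydisc $|s_i|\le ct_i^{-p}$. By Cauchy's inequalities, its coefficient of $s_1^{l_1}\cdots s_j^{l_j}$ has modulus at most $C\prod_i(t_i^p/c)^{l_i}$.

By (2.2), $H$ vanishes on $\{0,1\}^j$. Taking the alternating sum over these points, we see that the coefficients with all $l_i\ge1$ sum to zero. The one with all $l_i=1$ is $B_j(u_{t_1},\dots,u_{t_j})$, which is therefore $O(\sum_it_i^p\prod_it_i^p)$. Replacing $u_t$ by $\ell_t$, we obtain

$$|B_j(\ell_{t_1},\dots,\ell_{t_j})|\le C_{j,p}\Big(\sum_i\min\{t_i,1\}\Big)\prod_it_i^p .\tag{2.3}$$

If some $t_i$ is not small, (2.3) follows from the boundedness of $B_j$. So it holds for all $t_i>0$.

Suppose $\rho<\rho_1$. Then $\rho\ge3$, and as $t\to0$ the function $t^{-\rho}\ell_t$ converges in every norm $\|\cdot\|_j$ to a nonzero real multiple of $(i\xi)^\rho$. By (2.3) with $j(\rho-p)<1$, the limit is null, and we are done. From now on $\rho=\rho_1$.

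*Step 2: averaging over scales.* For an integer $\nu\ge3$ put $\theta:=1/\nu$ and $\eta:=\theta/(4\nu)$. For $\tau\in(0,1)$ let

$$w(t):=t^{-\rho}\min\{t/\tau,\tau/t\}^\theta,\qquad N:=\mathbb E\,w(1/|Y|),\qquad \psi_\nu:=\frac1N\int_0^\infty\ell_t\,w(t)\,\frac{dt}t,$$

where $w(\infty):=0$. Note that $0<N<\infty$. For $p=\rho-\eta$ we have

$$\int_0^\infty t^pw(t)\frac{dt}t\le C\tau^{-\eta},\qquad\int_0^\infty\min\{t,1\}\,t^pw(t)\frac{dt}t\le C\tau^\theta .$$

So (2.3) gives, with $C$ independent of $\tau$,

$$|B_j(\psi_\nu,\dots,\psi_\nu)|\le CN^{-j}\tau^{\theta-j\eta}.\tag{2.4}$$

By Tonelli's theorem,

$$\int_0^1N\tau^{-\eta-1}d\tau\ge(\theta-\eta)^{-1}\,\mathbb E\big[|Y|^{\rho+\eta}\mathbb 1_{\{|Y|\ge1\}}\big]=\infty.$$

Hence $N\ge\tau^{2\eta}$ for arbitrarily small $\tau$. For such $\tau$ and $j\le\nu$, the right side of (2.4) is at most $C\tau^{\theta/4}$. Choose $\tau=\tau_\nu$ so that this is at most $1/\nu$ for all $j\le\nu$, and so that $\tau^\theta/N\le1/\nu$. Then

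$$B_j(\psi_\nu,\dots,\psi_\nu)\to0\quad\text{as }\nu\to\infty,\ \text{for every }j.\tag{2.5}$$

If $\rho>2$, then $\ell_t(\lambda\xi)=\ell_{\lambda t}(\xi)$. The same estimates then give (2.5) for the dilates $\psi_\nu(\lambda\,\cdot)$, for each fixed $\lambda\ge1$.

*Step 3: the limit.* Let

$$T(\xi,y):=e^{i\xi y}-\sum_{0\le l<\rho}\frac{(i\xi y)^l}{l!}-\mathbb 1_{\{|y|\le1\}}\frac{(i\xi y)^\rho}{\rho!},$$

where the last term is omitted if $\rho$ is not an integer. For some $\beta>0$ we have $\|T(\cdot,y)\|_j\le C\min\{|y|^{\rho+\beta},|y|^{\rho-\beta}\}$. Put $T_*(\xi):=\int_0^\infty T(\xi,s)s^{-\rho-1}ds$.

The ratio $w(s/|y|)/w(1/|y|)$ lies between $s^{-\rho-\theta}$ and $s^{-\rho+\theta}$. Substituting $s=t|y|$ and using dominated convergence, we get

$$\int_0^\infty T(\xi,ty)\,w(t)\frac{dt}t=w(1/|y|)\big[T_*(\xi\operatorname{sgn}y)+o(1)\big]$$

as $\nu\to\infty$, in every norm $\|\cdot\|_j$ and uniformly in $y\neq0$. Now

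$$\ell_t(\xi)=\mathbb ET(\xi,tY)-\mathbb ET(\xi,tZ)+(A(t)-\sigma(t))(i\xi)^\rho,$$

and $\mathbb Ew(1/|Z|)\le C\tau^\theta=o(N)$. Along a subsequence we therefore have

$$\psi_\nu(\xi)=cT_*(\xi)+(1-c)T_*(-\xi)+A_\nu(i\xi)^\rho+o(1),\tag{2.6}$$

with $c\in[0,1]$ and $A_\nu\in\mathbb R$. Here $A_\nu=0$ if $\rho$ is not an integer, or if $\rho=2$ and $\kappa=0$.

Suppose $\rho$ is not an integer. Then $T_*(\xi)=\Gamma(-\rho)(-i\xi)^\rho$. The limit in (2.6) is null by (2.5). It is of type (I), because $\operatorname{Re}a=\Gamma(-\rho)\cos(\pi\rho/2)\ne0$.

Suppose $\rho$ is an integer. If $A_\nu$ is unbounded, division by $A_\nu$ shows that $(i\xi)^\rho$ is null. For $\rho\ge3$ this finishes the proof. For $\rho=2$ it cannot happen. Indeed, we would have $\kappa\ne0$, whereas $\Lambda(0)=0$ gives $\Lambda(\mathcal G[e^{-s\xi^2/2}-1])=\kappa-\kappa\sqrt{1+s}$, so that $B_1(\xi^2)=\kappa$.

We may thus assume that $A_\nu$ converges. Integration by parts gives

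$$T_*(\xi)=\frac{(i\xi)^\rho}{\rho!}\Big(C_\rho-\ln|\xi|+\frac{i\pi}2\operatorname{sgn}\xi\Big),\qquad C_\rho\in\mathbb R.$$

The limit $\psi$ in (2.6) is null, and for $\xi>0$

$$\psi(\xi)=\frac{(i\xi)^\rho}{\rho!}\Big(b-b_+\ln\xi+\frac{i\pi}2b_-\Big),\qquad b\in\mathbb R,\quad b_\pm:=c\pm(-1)^\rho(1-c).$$

There are three cases.

* If $\rho=2$, then $b_+=1$ and $2\psi$ is of type (II).
* If $\rho\ge3$ and $b_+=0$, then $b_-\ne0$ and $\psi$ is of type (I).
* If $\rho\ge3$ and $b_+\ne0$, the null directions $\psi(\lambda\,\cdot)/(\lambda^\rho\ln\lambda)$ converge as $\lambda\to\infty$ to a nonzero real multiple of $(i\xi)^\rho$, which is of type (I). ∎

### 2.2 Terms of high order

**Proposition 2** *No function of type (I) or (II) is a null direction.*

**Proof.** Let $\psi$ be of either type, and put $\rho:=2$ for type (II). Define

$$\lambda_j:=[\varepsilon^j]\,\Lambda\Big(\sum_{l=1}^j\varepsilon^l\,\mathcal G(\psi^l)/l!\Big).$$

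The expressions $\prod_i(1+s_i\psi)$ and $\exp(\psi\sum_is_i)$ agree modulo $s_1^2,\dots,s_j^2$. Hence $B_j(\psi,\dots,\psi)=j!\,\lambda_j$. We suppose that all $\lambda_j$ vanish and let $j\to\infty$.

*Step 1: the saddle point.* Extend $\psi$ holomorphically to $\operatorname{Re}\xi>0$, and put $\psi(-\bar\xi):=\overline{\psi(\xi)}$. The function

$$F_j(\xi):=-\xi^2/2+j\ln\psi(\xi)$$

has a critical point $\xi_j=R_j\zeta$, with $|\zeta|=1$ and $R_j\sim\sqrt{\rho j}$. For type (I), $\xi_j=\sqrt{\rho j}$. For type (II), the contraction principle gives a solution of

$$\xi_j^2=j\Big(2+\frac1{\ln\xi_j+a}\Big),$$

and $\arg\zeta=O(\ln^{-2}j)$. In both cases, treating $j$ as a real variable,

$$d\xi_j/dj\sim\sqrt{\rho/(4j)},\qquad \varepsilon_j:=j/\psi(\xi_j)\to0,\qquad \varepsilon_{j+1}/\varepsilon_j=1+O(1/j).\tag{2.7}$$

Put

$$\mu(R):=\frac{R^2}2\Big(1-\frac1{4\ln R}\Big),\qquad d(R):=\frac{\mu(R)}{|\psi(R\zeta)|}.$$

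The quantity $R\,\partial_R\ln|\psi(R\zeta)|$ equals $\rho$ for type (I) and $2+(1+o(1))/\ln R$ for type (II). Consequently $d(R)\to0$, and there is $R_*$ such that for all large $j$ and all $R\ge R_*$,

$$d(R)\le1,\qquad \frac{Rd'(R)}{d(R)}\le-\frac{0.9}{\ln R},\qquad \partial_R^2\operatorname{Re}F_j(R\zeta)\le-\frac12,\tag{2.8}$$

$$\tfrac12\operatorname{Re}\big((R\zeta)^2\big)-\min\{\mu(R),2j\}\ge\frac{R^2}{9\ln R}.\tag{2.9}$$

To check (2.9), use the term $\mu(R)$ when $R^2\le8j$ and the term $2j$ otherwise. The equation for $\xi_j$ also gives $\mu(R_j)\ge j(1+1/(5\ln R_j))$, and so

$$\mu(R)\ge j\quad\text{for }R\ge R_j-R_j^{2/3}.\tag{2.10}$$

*Step 2: an integral formula.* Let $\Gamma_R$ be the broken line from $-R\bar\zeta$ through $0$ to $R\zeta$, and put

$$g_{R,\varepsilon}(t):=-\frac1{2\pi}\int_{\Gamma_R}e^{-i\xi t-\xi^2/2}\big(e^{\varepsilon\psi(\xi)}-1\big)\xi^{-2}d\xi .$$

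Call $(R,\varepsilon)$ *admissible* if $R\ge R_*$ and $|\varepsilon\psi(R\zeta)|\le\min\{\mu(R),2j\}$. By (2.8), admissibility persists when $R$ is decreased toward $R_*$. Hence (2.9) gives, uniformly over admissible pairs,

$$\|\partial_\varepsilon g_{R,\varepsilon}\|\le C,\qquad\|\partial_Rg_{R,\varepsilon}\|\le Ce^{DR-R^2/(9\ln R)}.\tag{2.11}$$

In particular $\|g_{R,\varepsilon}\|\le Cd(R)$. So there is $R_0\ge R_*$, independent of $j$, such that $g_{R,\varepsilon}$ lies in the domain of $\Lambda$ for all admissible pairs with $R\ge R_0$.

By Cauchy's theorem, $[\varepsilon^l]g_{R,\varepsilon}\to\mathcal G(\psi^l)/l!$ as $R\to\infty$. Thus $[\varepsilon^j]\Lambda(g_{R,\varepsilon})$ tends to $\lambda_j$, while at $R=R_0$ it is $O(C^j)$. We integrate its derivative in $R$, using (2.1). The two ends of $\Gamma_R$ contribute complex conjugate coefficients, so

$$\lambda_j=O(C^j)-\frac1\pi\operatorname{Re}\int_{R_0}^\infty\zeta\,\xi^{-2}e^{-\xi^2/2}\,[\varepsilon^j]\big\{(e^{\varepsilon\psi(\xi)}-1)K\big\}\,dR.\tag{2.12}$$

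Here $\xi=R\zeta$ and

$$K:=\sum_{k=1}^m\frac{c_k}{\delta_k}e^{-i\xi q_k}-\frac{i\xi\,e^{-i\xi q_0}}{G''(q_0)},$$

with $q_k$ and $G$ evaluated at $g_{R,\varepsilon}$. Note that $|K|\le CRe^{DR}$.

*Step 3: localization.* Put $W_j:=|e^{F_j(\xi_j)}|/(R_j^2\,j!)$. By Stirling's formula, $W_j^{1/j}$ has the order of $1/|\varepsilon_j|$, which tends to infinity.

We bound the coefficient in (2.12) by Cauchy's inequality on the circle $|\varepsilon\psi(\xi)|=\min\{\mu(R),j\}$. Where $\mu(R)\ge j$, the integrand is at most

$$Ce^{DR}(e/j)^j\,|e^{F_j(\xi)}|\le Ce^{DR}(e/j)^j\,|e^{F_j(\xi_j)}|\,e^{-(R-R_j)^2/4},$$

by (2.8). Where $\mu(R)\le j$, it is at most $Ce^{DR+h(R)}$, with

$$h(R):=-\tfrac12\operatorname{Re}(\xi^2)+\mu(R)-j\ln d(R).$$

In this range $R^2\le3j$, so $Rh'(R)\ge(0.9j-R^2/4)/\ln R>0$. At its right endpoint $e^{h(R)}=(e/j)^j|e^{F_j(\xi)}|$.

By (2.10), the range $|R-R_j|>R_j^{2/3}$ therefore contributes $O(W_j\exp(-R_j^{4/3}/5))$ to (2.12). The term $O(C^j)$ obeys the same bound. So does the contribution of the summand $-1$ in the remaining range, since its estimate lacks the factor $e^j$.

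*Step 4: the main term.* In the remaining range write $R=R_j+y$, and use Cauchy's formula on the circle $\varepsilon=je^{i\omega/\sqrt j}/\psi(\xi)$. This gives

$$[\varepsilon^j]\{e^{\varepsilon\psi(\xi)}K\}=\frac{\psi(\xi)^j(e/j)^j}{2\pi\sqrt j}\int_{|\omega|\le\pi\sqrt j}\exp\Big\{j\big(e^{i\omega/\sqrt j}-1-i\omega/\sqrt j\big)\Big\}K\,d\omega .$$

The exponential converges to $e^{-\omega^2/2}$ and has modulus at most $e^{-\omega^2/5}$. Likewise, $e^{F_j(\xi)-F_j(\xi_j)}$ converges to $e^{-y^2}$ and has modulus at most $e^{-y^2/4}$.

Let $q_{k,j}:=q_k(g_{R_j,\varepsilon_j})$, so that $q_{k,j}\to z_k$. We have $|\varepsilon-\varepsilon_j|\le C|\varepsilon_j|(|y|+|\omega|)/R_j$. By (2.11), uniformly in this range,

$$\xi q_k=\xi_jq_{k,j}+z_ky+o(1)(|y|+|\omega|),\qquad G''(q_0)\to\varphi(z_0).$$

We can therefore apply dominated convergence to each term of $K$ separately. Since $\int e^{-y^2-iz_ky}dy\ne0$, the main part of the integral in (2.12) equals

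$$W_je^{i\chi_j}\sum_{k=0}^m(1+o(1))P_{k,j}.$$

Here $\chi_j:=\operatorname{Im}F_j(\xi_j)$ and, with nonzero constants $C_k$,

$$P_{0,j}:=C_0R_je^{-i\xi_jq_{0,j}},\qquad P_{k,j}:=C_ke^{-i\xi_jq_{k,j}}\quad(k\ge1).$$

Put $M_j:=\sum_k|P_{k,j}|$. Since $M_j\ge e^{-DR_j}$ for large $j$, the errors of Step 3 are $o(W_jM_j)$. So $\lambda_j=0$ implies

$$\operatorname{Re}\Big[e^{i\chi_j}\sum_kP_{k,j}\Big]=o(M_j).\tag{2.13}$$

*Step 5: the terms cannot cancel.* We first note that $q_{k,j+1}-q_{k,j}=o(1/j)$. Indeed, by (2.7) and (2.11), changing $\varepsilon_j$ to $\varepsilon_{j+1}$ changes $g$ by $o(1/j)$. By Cauchy's theorem, changing the contour then adds integrals over the segment $[\xi_j,\xi_{j+1}]$ and its mirror image. By (2.9), these are smaller than any power of $1/j$.

Choose a subsequence along which $P_{k,j}/M_j\to p_k$ for all $k$. The $p_k$ are not all zero. If $k\ge1$ and $\delta_k=\alpha$, then $q_k=q_0$, and so $p_k=0$. Thus the nonzero terms of

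$$S(y):=\sum_kp_ke^{-iz_ky}$$

have distinct frequencies, and $S\not\equiv0$.

Fix $y\in\mathbb R$ and take integers $j'=j+2y\sqrt{j/\rho}+O(\ln j)$. By (2.7), $\xi_{j'}-\xi_j\to y$, and hence $P_{k,j'}/P_{k,j}\to e^{-iz_ky}$. Applying (2.13) at $j'$, we obtain

$$\operatorname{Re}\big[e^{i\chi_{j'}}S(y)\big]\to0.\tag{2.14}$$

Suppose $a$ is real. Then $\xi_j$, $\varepsilon_j$ and $q_{k,j}$ are real, and $e^{i\chi_j}=\pm1$. The factor $R_j$ in $P_{0,j}$ forces $p_k=0$ for $k\ge1$. So (2.14) gives $\operatorname{Re}(p_0e^{-iz_0y})=0$ for all $y$. This is impossible, because $p_0\neq0$ and $z_0>0$.

Suppose $a$ is not real. Since $\xi_{j+1}$ is a critical point of $F_{j+1}$,

$$\chi_{j+1}-\chi_j=\arg\psi(\xi_j)+O(1/j).$$

For type (I) we have $\arg\psi(\xi_j)=\arg a$, and we take $l:=1$. For type (II) we have $\arg\psi(\xi_j)\sim\operatorname{Im}a/\ln R_j$, and we take $l:=\lfloor\ln R_j/|\operatorname{Im}a|\rfloor$. In both cases $\chi_{j'+l}-\chi_{j'}$ has a limit outside $\pi\mathbb Z$. Applying (2.14) at $j'$ and at $j'+l$ gives $S(y)=0$ for every $y$, a contradiction. ∎

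Propositions 1 and 2 together give the characterization.

**Proposition 3** *Let $\alpha\in(0,1/2)$, let $\mathcal R$ be of the form (1.3), and let $Y$ have mean zero and variance one. If (A) holds, then $Y$ is normal.*

For instance, suppose that for one number $z>0$ the probability $\mathsf{Prob}\{\sum_it_iY_i>z\}$ is the same for all nonnegative unit vectors $t$ of all finite lengths. By the central limit theorem, (A) holds with $\alpha=\bar\Phi(z)$, $\kappa=z$ and $m=0$. Hence $Y$ is normal.

## 3 The portfolio problem with independent returns

### 3.1 Lower bounds

For an approximation $\hat V(x)$ of the Value-at-Risk, define

$$\mathrm{err}_n(\hat V):=\sup_{x\in X}\frac{|\mathsf{VaR}_\alpha(L_x)-\hat V(x)|}{\mathsf{sd}(L_x)}.$$

The next proposition is our main result. In parts (ii) and (iii), the tuning may depend on the distribution and on $n$.

**Proposition 4** *Let $\alpha\in(0,1/2)$, and let $r_1,r_2,\dots$ be i.i.d. and not normal, with finite positive variance. Then:*

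*(i) $\liminf_n\mathrm{err}_n(\mathcal R(L_x))>0$ for each fixed functional (1.3);*

*(ii) $\liminf_n\inf_{\delta\in(0,1]}\mathrm{err}_n(\mathsf{CVaR}_\delta(L_x))>0$;*

*(iii) $\liminf_n\inf_F\mathrm{err}_n(F(\mathbb EL_x,\mathsf{sd}(L_x)))>0$, where $F$ ranges over all functions.*

*Each statement remains true, for a suitable $C$, if only portfolios with $\max_ix_i\le Cn^{-1/2}$ are admitted.*

**Proof.** Put $Y_i:=(\mathbb Er_i-r_i)/\mathsf{sd}(r_i)$. By Proposition 3 there is $L=\sum_{i\le j}t_iY_i+sZ$ with $\mathsf{VaR}_\alpha(L)\ne\mathcal R(L)$. By homogeneity we may assume $\mathsf{sd}(L)=1$. Let

$$x^n:=S_n^{-1}\Big(t_1,\dots,t_j,\tfrac s{\sqrt{n-j}},\dots,\tfrac s{\sqrt{n-j}}\Big)\in X,\qquad S_n:=\sum_it_i+s\sqrt{n-j}.$$

The standardized losses of $x^n$ are uniformly integrable and converge in distribution to $L$, which has a positive density. So their VaR and CVaR converge to those of $L$. This proves (i).

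We have $\|x^n\|_2=1/S_n$ and $S_n^2\le n$. Consider the segment joining the equally weighted portfolios on the first $\lfloor S_n^2\rfloor$ and the first $\lceil S_n^2\rceil$ assets. It contains a point $\tilde x^n$ with $\|\tilde x^n\|_2=1/S_n$. This portfolio has the same mean and variance as $x^n$, and its standardized loss converges to $Z$. Taking $\mathcal R=\mathbb E+z_\alpha\mathsf{sd}$ in the construction proves (iii).

For (ii) take $\mathcal R=\mathsf{CVaR}_{\delta^*}$, where $\delta^*$ solves (1.2). Suppose the relative errors at both $x^n$ and $\tilde x^n$ tend to zero along a subsequence, for some levels $\delta_n$. CVaR is monotone in its level, and $\mathsf{CVaR}_\delta(Z)$ is strictly decreasing in $\delta$. So the errors at $\tilde x^n$ force $\delta_n\to\delta^*$. The errors at $x^n$ then give $\mathsf{VaR}_\alpha(L)=\mathsf{CVaR}_{\delta^*}(L)$, a contradiction. ∎

Part (ii) applies to the CVaR approximation (3.23) of [11]. Part (iii) applies to the conic constraint (3.14) and to Fenton's approximation (3.29) there, however their levels are tuned.

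The hypotheses are essential in the following sense.

* Part (ii) fails if we assume only $\mathbb E|r_1|^p<\infty$ for a given $p\in[1,2)$. For symmetric stable returns with index in $(p,2)$, every $L_x$ is distributed as a positive multiple of $r_1$. So one $\delta$ is exact for all $x$.
* Parts (i)–(iii) fail at $\alpha=1/2$, where the mean is exact for every symmetric law with a positive density.
* The required number of assets depends on the distribution. If $r_1$ takes its minimum with probability $p_0$ and $p_0^n>\alpha$, then $\mathsf{VaR}_\alpha(L_x)=\mathsf{CVaR}_\alpha(L_x)$ on $X$.

### 3.2 Tuning for a single objective

One may hope to recover the optimal solution by choosing $\delta$ after the objective is known. This also fails for a suitable convex objective. Consider

$$\operatorname*{Min}_{x\in X,\ v\in\mathbb R}\ f(x)-v\quad\text{s.t.}\quad\mathsf{Prob}\{r^Tx\ge v\}\ge1-\alpha.\tag{3.1}$$

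**Proposition 5** *In the setting of Proposition 4, suppose that $r_1$ has a density which is positive on an interval and zero outside it. For every large $n$ there is a convex function $f$ with the following property. Problem (3.1) has a unique solution $(x^*,v^*)$, and for no $\delta\in(0,1]$ is this pair optimal when the chance constraint is replaced by $\mathsf{CVaR}_\delta(L_x)\le-v$.*

**Proof.** We work in the affine hull of $X$. Put $V(x):=\mathsf{VaR}_\alpha(L_x)$ and $U(\delta,x):=\mathsf{CVaR}_\delta(L_x)$. Each $L_x$ has a density and unique quantiles. So $V$ is continuous, and by Danskin's theorem $U$ is $C^1$ for $\delta<1$, with $\partial_\delta U<0$.

Let $\Omega:=\{x\in\operatorname{ri}X:V(x)>\mathbb EL_x\}$. For large $n$ this open set contains the equally weighted portfolio. On $\Omega$, the equation $V(x)=U(\theta(x),x)$ defines a continuous function $\theta$ with values in $(0,1)$.

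If $\theta$ were locally constant, we would have $V=U(\delta,\cdot)$ on a component of $\Omega$, for some $\delta<1$. Since $U(\delta,x)>\mathbb EL_x$ everywhere, that component would be closed in $\operatorname{ri}X$. The identity would then hold on all of $X$, contrary to Proposition 4(ii).

Hence there are a closed ball in $\Omega$, with center $x^0$ and radius $2b$, and a point $x^1$ with $\|x^1-x^0\|<b$ and $\theta(x^1)>\theta(x^0)$. Let $\chi(x):=(\|x-x^0\|/b)^{2l}$ with $l$ large. Then $\theta-\chi$ attains its maximum over the ball at an interior point $x^*\ne x^0$. Near $x^*$,

$$V(x)\ge W(x):=U\big(\theta(x^*)+\chi(x)-\chi(x^*),\,x\big),$$

with equality at $x^*$. Since $\nabla\chi(x^*)\ne0$, the vector $g:=\nabla W(x^*)$ differs from $\nabla_xU(\theta(x^*),x^*)$.

Let $\omega(s)$ be the supremum of $[V(x^*)+g^T(x-x^*)-V(x)]_+/\|x-x^*\|$ over $x\in X$ with $0<\|x-x^*\|\le s$. This function is bounded and nondecreasing, and $\omega(0+)=0$. Define

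$$f(x):=-g^T(x-x^*)+\|x-x^*\|^2+\int_0^{2\|x-x^*\|}\omega(s)\,ds .$$

Then $f$ is convex, $\nabla f(x^*)=-g$, and $x^*$ is the unique minimizer of $f+V$. So $(x^*,-V(x^*))$ is the unique solution of (3.1).

If this pair solved a CVaR problem, the constraint would be active, so $\delta=\theta(x^*)$. Stationarity would then give $g=\nabla_xU(\theta(x^*),x^*)$, a contradiction. ∎

## 4 An example with dependent returns

Without independence, exactness of (1.2) does not imply normality, even if it holds at all levels up to $0.49$.

**Proposition 6** *Let $n\ge2$ and $\alpha_0\in(0,1/2)$. There is a random vector $r\in\mathbb R^n$, with a positive density and finite moments of all orders, such that:*

*(i) $\mathsf{VaR}_\alpha(L_x)=\mathsf{CVaR}_\delta(L_x)$ for all $x\in\mathbb R^n$ and $\alpha\in(0,\alpha_0]$, with $\delta$ given by (1.2);*

*(ii) no two of the functions $\alpha\mapsto\mathsf{VaR}_\alpha(L_x)$, $x\in X$, are affinely related on any interval $(0,\alpha_1)$, and none is affinely related to $z_\alpha$ there.*

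**Proof.** We construct $r$ so that $L_x$ is distributed as $\|x\|Z+x^Tc(Z)$, for a suitable even curve $c:\mathbb R\to\mathbb R^n$.

*Step 1: the curve.* The function $\tau(s):=\varphi(s)/\bar\Phi(s)$ increases from $\mathbb R$ onto $(0,\infty)$, and (1.2) says that $z_\alpha=\tau(z_\delta)$. Denote its inverse by $s(t)$, and put $t_0:=\min\{z_{\alpha_0},\tau(0)\}$. For bounded $y$ on $\mathbb R$ and $t>0$, let

$$Py(t):=\int_{s(t)}^\infty y\,\bar\Phi\Big/\int_{s(t)}^\infty\bar\Phi .$$

Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,t_0/2]$ and to $0$ on $[t_0,\infty)$. For $y$ on $(0,\infty)$, let $Sy$ and $S_+y$ denote $(1-\chi)P$ applied to the odd and the even extension of $y$, respectively. Then $|Sy|\le S_+|y|$. Since $S_+1=1-\chi$, telescoping gives $\sum_{l\ge0}S_+^l\chi\le1$.

For $q\in C_c^\infty(0,t_0/2)$, the series $y:=\sum_{l\ge0}S^lq$ therefore converges boundedly, and $y=q+Sy$. Extend $y$ as an odd function. It equals $q$ on $(0,t_0/2)$, and it is smooth because $P$ gains one derivative. For $t\ge t_0$ we have $y=Py$, and differentiation gives

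$$y'(t)=\frac{s'(t)}{t-s(t)}\big[y(t)-y(s(t))\big].\tag{4.1}$$

The asymptotic expansion of Mills' ratio, which may be differentiated termwise, gives $t-s(t)\sim1/t$. It also shows that the derivatives of $s$ are bounded for large $t$, and that the fraction in (4.1) and its derivatives are $O(t)$. By induction, $y^{(l)}(t)=O(t^l)$.

The function $h(t):=\int_0^ty$ is even. Integration by parts gives

$$\frac d{ds}\mathbb E[h(Z)\mid Z>s]=\tau'(s)\,Py(\tau(s)).$$

So $h(\tau(s))-\mathbb E[h(Z)\mid Z>s]$ is constant on $\{s:\tau(s)\ge t_0\}$. The constant is linear in $q$, so it vanishes for some linearly independent $q_1,\dots,q_n$. Let $h_1,\dots,h_n$ be the corresponding functions. Put $c:=\varepsilon(h_1,\dots,h_n)$, with $\varepsilon>0$ so small that $\|c'\|\le1/2$.

*Step 2: the distribution.* We may assume $n=2d+1$, since otherwise we append a zero coordinate to $c$ and take a marginal at the end. The construction is modeled on the retarded potential of a moving source for the wave equation.

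Put $b(u):=c(\sqrt{2u})$ for $u>0$ and $b(u):=0$ for $u\le0$. This curve is smooth, and $\|b^{(l)}(u)\|\le C_l\,\varepsilon(1+|u|)^{-1/2}$ for $l\ge1$. For $w\in\mathbb R^n$ and $|\lambda|\le1$ consider the equation

$$\Psi(u):=u-\tfrac12\|w-b(u)\|^2=-\lambda .$$

At any root, $\|w-b(u)\|=\sqrt{2(u+\lambda)}$. Hence, uniformly in $w$ and $\lambda$, we have $\Psi'=1+O(\varepsilon)$ and $\Psi^{(l)}=O(\varepsilon)$ for each $l\ge2$ there. Also $\Psi(u)\to\pm\infty$ as $u\to\pm\infty$.

For small $\varepsilon$ there is thus a unique root $u_\lambda(w)$. It is smooth and satisfies $u_\lambda(w)\ge\|w\|^2/5-C$. Moreover $\partial_\lambda^le^{-u_\lambda}=(1+O(\varepsilon))e^{-u_\lambda}$ for $l\le d+1$. So

$$p(w):=(2\pi)^{-n/2}\,\partial_\lambda^{d+1}e^{-u_\lambda(w)}\big|_{\lambda=0}$$

is positive and has Gaussian decay.

We compute its Fourier transform. Fix $\xi\in\mathbb R^n$ and let $B(s):=\int_{\|w\|^2\le2s}e^{i\xi^Tw}dw$. Since $e^{-u_\lambda}=\int_{\{\Psi\ge-\lambda\}}e^{-u}du$, Fubini's theorem gives

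$$\int e^{i\xi^Tw-u_\lambda(w)}dw=\int_{\mathbb R}e^{-u+i\xi^Tb(u)}B(u+\lambda)\,du.\tag{4.2}$$

The function $B$ is the $(d+1)$-fold primitive from $0$ of $2(2\pi)^d\cos(\|\xi\|\sqrt{2s})/\sqrt{2s}$. Indeed, at $\beta>0$ both have Laplace transform $\beta^{-1}(2\pi/\beta)^{n/2}e^{-\|\xi\|^2/(2\beta)}$. Differentiating (4.2) $d+1$ times and substituting $u=t^2/2$, we get

$$\int e^{i\xi^Tw}p(w)\,dw=2\int_0^\infty\varphi(t)\cos(\|\xi\|t)\,e^{i\xi^Tc(t)}dt=\mathbb E\,e^{i(\|\xi\|Z+\xi^Tc(Z))}.$$

Thus $p$ is a probability density. Let $-r$ have this density. Since $c$ is even, $L_x$ is distributed as $\|x\|Z+x^Tc(Z)$.

*Step 3: the two properties.* For $x\ne0$ the map $t\mapsto\|x\|t+x^Tc(t)$ is increasing. So

$$\mathsf{VaR}_\alpha(L_x)=\|x\|z_\alpha+x^Tc(z_\alpha),\qquad\mathsf{CVaR}_\delta(L_x)=\mathbb E\big[\|x\|Z+x^Tc(Z)\mid Z>z_\delta\big].$$

By Step 1 these agree when $z_\alpha=\tau(z_\delta)\ge t_0$. This proves (i).

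For (ii), suppose that $t+e^Tc(t)=A\,(t+\tilde e^Tc(t))+A'$ for all large $t$. Here $e=x/\|x\|$, and $\tilde e$ is either $\tilde x/\|\tilde x\|$ for some $\tilde x\in X$, or $0$. Then $y:=(e-A\tilde e)^Tc'$ equals $A-1$ on some half-line $[T,\infty)$ with $T\ge t_0$.

By (4.1), $y$ has the same value on $[s(T),\infty)$. Since $s$ is continuous and $s(t)<t$, iteration extends this to $[s(t_0),\infty)$. That half-line contains $0$, where $y$ vanishes. Hence $A=1$ and $y\equiv0$, and linear independence gives $e=\tilde e$. This excludes $\tilde e=0$ and forces $x=\tilde x$. ∎

## 5 Conclusions

For i.i.d. returns with finite variance and any fixed $\alpha\in(0,1/2)$, only the normal law makes the tuned CVaR constraint of [11] exact for long-only portfolios of every size. For every other such law, the worst error relative to the standard deviation stays bounded away from zero as the number of assets grows. The same is true of every mean–variance approximation. For dependent returns, exactness on any range $(0,\alpha_0]$ with $\alpha_0<1/2$ does not even force a common tail shape.

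Several questions remain. Our lower bounds are not explicit, and Proposition 5 uses a general convex objective rather than the mean return of (1.1). We also do not know whether the stable laws are the only exact i.i.d. models with finite mean and infinite variance.
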